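# A Short Proof of the Generalization Guarantee for Uniformly Stable Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Liu and Ying proved a high-probability generalization bound with a variance term for uniformly stable pairwise learning. Their proof relies on a multiscale moment inequality, which has since been sharpened by counting fixed points of random maps and by operator interpolation. We give a short, self-contained proof that needs no moment inequality. Its main step assigns a unit vector to each sign pattern and bounds the row sums of the resulting Gram matrix. The assumptions are unchanged, and the stability term improves from $98\sqrt2 e\,\epsilon\log n\log(2e/\delta)$ to $16\epsilon\log(4/\delta)$.

## 1 Introduction

In ranking, metric learning and AUC maximization, the loss is evaluated on two examples at a time. The terms of the empirical risk are then dependent for two reasons: different pairs share examples, and the model was trained on all of them. A classical averaging argument removes the first dependence. The second is the real difficulty.

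Lei, Liu and Ying [9, Theorem 2] overcame it for every $\epsilon$-uniformly stable algorithm. At fixed confidence, their bound has order $\epsilon\log n+B/n+\sqrt{\sigma_0^2/n}$, where $B$ and $\sigma_0^2$ measure the size and the second moment of the excess loss. This theorem is the leading contribution of their paper and underlies their guarantee for nonsmooth problems with $O(n)$ gradient computations. It is the theorem we reprove. We make two contributions.

1. We prove an exponential inequality for a sum of random signs whose coefficients may depend on all the signs. The coefficients need only have bounded differences. The proof is a few lines of linear algebra.

2. We deduce the theorem of [9] directly, with smaller constants and without the factor $\log n$. The only concentration result we import is the textbook bounded differences inequality.

Section 2 discusses earlier proofs and what we borrow from them. Section 3 states the theorem, Section 4 states the inequalities behind it, and Section 5 concludes. Appendices A–C contain the entire proof, and Appendix D proves a by-product.

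## 2 Related Work

We begin with pointwise learning. Bousquet and Elisseeff [2] introduced uniform stability and used bounded differences to obtain a stability term of order $\epsilon\sqrt{n\log(1/\delta)}$. Feldman and Vondrák [5] replaced $\sqrt n$ by logarithmic factors. Bousquet, Klochkov and Zhivotovskiy [3] reached $\epsilon\log n\log(1/\delta)$ through a moment inequality proved with nested dyadic partitions. Nguyen-Cung and Nguyen removed the factor $\log n$, first for real-valued functions [11] and then, by a different method, in Hilbert spaces and with variance terms [12]. Matching lower bounds appear in [4, 12].

For pairwise learning, Lei, Ledent and Kloft [8] obtained bounds of order $\epsilon\log n+1/\sqrt n$. The variance term was added in [9] by subtracting the expected loss function, an idea of Klochkov and Zhivotovskiy [7]. Like [9], we use this decomposition and Hoeffding's average over pairings [6]. Inserting [11] into the argument of [9] already removes $\log n$, so our contribution is the proof rather than the rate.

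The closest work is [11], and three features of our argument appear there:

- passing to the discrete cube through a second sample;
- using Cauchy–Schwarz to separate a product from a quadratic term;
- summing terms of the form $\binom mk(\gamma k)^k$ over Hamming distances.

In [11], the last sum controls the second factorial moment of the number of fixed points of a random map. Here it is a row sum of a Gram matrix. Such row-sum bounds are classical, as in Bombieri's version of Bessel's inequality [1]. To our knowledge, the vectors in Appendix A, the unrestricted inequality they give, and the resulting direct reduction are new. Remarks 2 and 3 explain which steps they eliminate.

## 3 Problem Formulation

### 3.1 Pairwise Learning

Let $S=(z_1,\ldots,z_n)$, $n\ge2$, consist of independent draws from a distribution $\rho$ on $\mathcal Z$, and put $m=\lfloor n/2\rfloor$. We write $u=(z,z')$ for a pair of examples. For $h:\mathcal Z^2\to\mathbb R$, define

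$$Ph=\mathbb E_{u\sim\rho\otimes\rho}[h(u)],\qquad U_Sh=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j).$$

Given a loss $f(\mathbf w;u)$, the population and empirical risks of a model $\mathbf w\in\mathcal W$ are $F(\mathbf w)=Pf(\mathbf w;\cdot)$ and $F_S(\mathbf w)=U_Sf(\mathbf w;\cdot)$. Let $\mathbf w^*$ minimize $F$. As usual, all functions are measurable and $F(\mathbf w^*)$ is finite.

### 3.2 Uniform Stability and Generalization

**Definition 1 (Uniform Stability).** A family of functions $h_S:\mathcal Z^2\to\mathbb R$, indexed by $S\in\mathcal Z^n$, is *$\epsilon$-stable* if $\sup_u|h_S(u)-h_{\widetilde S}(u)|\le\epsilon$ whenever $S$ and $\widetilde S$ differ in one example. A deterministic algorithm $A:\mathcal Z^n\to\mathcal W$ is *$\epsilon$-uniformly stable* if the family $f(A(S);\cdot)$ is $\epsilon$-stable.

**Theorem 1 (Generalization Bound).** *Let $A$ be deterministic and $\epsilon$-uniformly stable. Write $\ell_S(u)=f(A(S);u)-f(\mathbf w^*;u)$ and*

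$$B=\sup_u\big|\mathbb E_S[\ell_S(u)]\big|,\qquad \sigma_0^2=\mathbb E_S\big[P(\ell_S^2)\big].$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(A(S))-F_S(A(S))-F(\mathbf w^*)+F_S(\mathbf w^*)\le16\epsilon\log(4/\delta)+\frac{B\log(2/\delta)}{3m}+\sqrt{\frac{2\sigma_0^2\log(2/\delta)}{m}}.$$

**Remark 1.** Theorem 1 implies [9, Theorem 2] for every $n\ge2$ and every $\delta$. The hypotheses, the quantities $B$ and $\sigma_0^2$, and the last term are the same. The middle term is halved. The first term in [9] is $98\sqrt2e\,\epsilon\log n\log(2e/\delta)$, which is at least ours because $98\sqrt2e\log2>16$ and $2e>4$. The algorithm need not be symmetric in the examples.

## 4 Exponential Inequalities

### 4.1 Random Signs

For independent uniform signs $s_i$ and constants $a_i$, the product $\prod_ie^{s_ia_i}/\cosh a_i$ has mean one. The next theorem, proved in Appendix A, shows that the mean stays bounded when the coefficients vary slowly with the signs.

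**Theorem 2 (Sign-Dependent Coefficients).** *Let $m\ge1$ and $a_1,\ldots,a_m:\{\pm1\}^m\to\mathbb R$. Suppose that flipping any one sign changes each $a_i$ by at most $\gamma$, where $em\gamma<2$. Then*

$$\frac1{2^m}\sum_{s\in\{\pm1\}^m}\ \prod_{i=1}^m\frac{e^{s_ia_i(s)}}{\cosh a_i(s)}\le\frac1{1-em\gamma/2}.\tag{4.1}$$

**Remark 2.** The corresponding lemma in [11] bounds $\mathbb E\prod_i(1+s_ia_i(s))$. It assumes that $a_i$ is uniformly small and does not depend on $s_i$. Theorem 2 needs neither assumption, so we can apply it to the trained model itself, without leave-out surrogates. We also apply Cauchy–Schwarz *before* passing to the cube. Centering is then needed only under the original distribution, and the centering defect that [11] estimates separately never arises.

### 4.2 Stable Functions

The following consequence of Theorem 2 supplies the stability term of Theorem 1. It is proved in Appendix B.

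**Theorem 3 (Centered Stable Functions).** *Let $r_S$ be $\epsilon$-stable with $\epsilon>0$, and suppose that $\mathbb E_S[r_S(u)]=0$ for every fixed $u$. Then*

$$\mathbb E\exp\Big(\frac{(P-U_S)r_S}{16\epsilon}\Big)\le2.$$

**Remark 3.** The table compares the available routes to the stability term. Every route also uses the average over pairings, and Bernstein's bound for the other two terms.

| Route | Core estimate | Passage to the pairwise tail bound |
|---|---|---|
| [9] with [3] | Telescoping over nested partitions, with conditional Marcinkiewicz–Zygmund and bounded differences inequalities at each level | Leave-two-out surrogates, their approximation error, and conversion of moments to tails |
| [9] with [11] | Fixed-point count, Cauchy–Schwarz, Poincaré and bounded differences inequalities, and a further estimate for the centering defect | As above |
| [9] with [12] | Hoeffding decomposition, duality, a weak type $(1,1)$ bound, and interpolation | As above |
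| This paper | A Gram matrix row sum, then symmetrization, Cauchy–Schwarz and bounded differences, once each | Markov's inequality |

Although we do not need it, our argument also yields the moment inequality that [9] imports, in its logarithm-free form. The constant 6 below replaces the constant 16 in [11]. Appendix D gives the proof.

**Corollary 4 (Moment Bound).** *Let $z_1,\ldots,z_n$ be independent, and let $h_1,\ldots,h_n$ be integrable functions of them with $\mathbb E[h_i\mid z_i]=\mathbb E[h_i\mid(z_j)_{j\ne i}]=0$. Suppose that for $j\ne i$, changing $z_j$ changes $h_i$ by at most $\beta>0$. Then $\|\sum_ih_i\|_{L_p}\le6pn\beta$ for all $p\ge2$.*

## 5 Conclusion

The variance-dependent generalization bound for uniformly stable pairwise learning follows from the near-orthogonality of one explicit family of vectors. The resulting bound is at least as strong as the original for all values of the parameters, so it can replace the original wherever that is used. We have not optimized the constants.

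# Appendix

## A Proof of Theorem 2

The idea is to write the two probabilities $e^{\pm t}/(2\cosh t)$ as squared coordinates of a slowly rotating orthonormal basis.

*Proof of Theorem 2.* Let $\theta(t)=\arctan(e^{-t})$, so that $|\theta'(t)|=1/(2\cosh t)\le1/2$. Define the unit vectors

$$v_{+1}(t)=(\cos\theta(t),\ \sin\theta(t)),\qquad v_{-1}(t)=(\sin\theta(t),\ -\cos\theta(t)).$$

The squared first coordinate of $v_{\pm1}(t)$ is $e^{\pm t}/(2\cosh t)$, and

$$|\langle v_{+1}(t),v_{-1}(t')\rangle|=|\sin(\theta(t')-\theta(t))|\le|t-t'|/2.\tag{A.1}$$

Let $V$ be the $2^m\times2^m$ matrix whose rows are the Kronecker products

$$V_s=v_{s_1}(a_1(s))\otimes\cdots\otimes v_{s_m}(a_m(s)),\qquad s\in\{\pm1\}^m.$$

The left side of (4.1) is the squared norm of the first column of $V$. It is therefore at most $\|V\|_{\mathrm{op}}^2$, the largest eigenvalue of $VV^\top$. This eigenvalue is at most the largest absolute row sum of $VV^\top$.

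Suppose $s$ and $s'$ differ in $k\ge1$ places. Then $|a_i(s)-a_i(s')|\le k\gamma$ for every $i$. In the product

$$\langle V_s,V_{s'}\rangle=\prod_{i=1}^m\big\langle v_{s_i}(a_i(s)),\,v_{s_i'}(a_i(s'))\big\rangle,$$

the $k$ factors with $s_i\ne s_i'$ have absolute value at most $k\gamma/2$ by (A.1). The others have absolute value at most one. Since $\binom mk\le(em/k)^k$, every row satisfies

$$\sum_{s'}|\langle V_s,V_{s'}\rangle|\le1+\sum_{k=1}^m\binom mk\Big(\frac{k\gamma}2\Big)^k\le\sum_{k\ge0}\Big(\frac{em\gamma}2\Big)^k=\frac1{1-em\gamma/2}.\qquad\square$$

## B Proof of Theorem 3

We use two standard facts. For a permutation $\pi$ of $\{1,\ldots,n\}$, put $u_i^\pi=(z_{\pi(2i-1)},z_{\pi(2i)})$ for $i\le m$. These $m$ pairs are independent, each with law $\rho\otimes\rho$.

**Lemma B.1 (Average over Pairings [6]).** *If $h_S(u)$ is bounded and $t\in\mathbb R$, then*

$$\mathbb E\exp\big(tm(P-U_S)h_S\big)\le\max_\pi\,\mathbb E\exp\Big(t\sum_{i=1}^m\big(Ph_S-h_S(u_i^\pi)\big)\Big).$$

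*Proof.* For fixed $S$, the average of $\sum_ih_S(u_i^\pi)$ over all $\pi$ equals $mU_Sh_S$. Apply Jensen's inequality and take expectations. $\square$

**Lemma B.2 (Bounded Differences [10]).** *Let $Y$ be a function of $N$ independent variables that changes by at most $c$ when any one of them changes. Then, for all $t\in\mathbb R$,*

$$\mathbb Ee^{tY}\le\exp\big(t\,\mathbb EY+Nc^2t^2/8\big).$$

This is Hoeffding's lemma applied to the $N$ increments of the Doob martingale of $Y$.

*Proof of Theorem 3.* Stability and centering give $|r_S|\le n\epsilon$, so Lemma B.1 applies. Fix $\pi$ and write $u_i=u_i^\pi$. Draw independent pairs $u_1',\ldots,u_m'$ from $\rho\otimes\rho$, independently of $S$, and set

$$\lambda=\frac1{8m\epsilon},\qquad Y_i=\lambda\big(r_S(u_i')-r_S(u_i)\big).$$

Then $\mathbb E[Y_i\mid S]=\lambda(Pr_S-r_S(u_i))$. By Lemma B.1 with $t=\lambda/2$ and Jensen's inequality, it suffices to show that $\mathbb E\exp(\frac12\sum_iY_i)\le2$. Cauchy–Schwarz gives

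$$\Big(\mathbb E\,e^{\frac12\sum_iY_i}\Big)^2\le\mathbb E\Big[\prod_{i=1}^m\frac{e^{Y_i}}{\cosh Y_i}\Big]\cdot\mathbb E\Big[\prod_{i=1}^m\cosh Y_i\Big].\tag{B.1}$$

*The first factor.* For $s\in\{\pm1\}^m$, let $S^s$ be $S$ with $u_i$ replaced by $u_i'$ whenever $s_i=-1$. If $n$ is odd, the unpaired example stays in place. Put

$$a_i(s)=\lambda\big(r_{S^s}(u_i')-r_{S^s}(u_i)\big).$$

Exchanging $u_i$ and $u_i'$ at all indices with $s_i=-1$ preserves the joint law of the data and turns $(Y_i)_i$ into $(s_ia_i(s))_i$. Since $\cosh$ is even, averaging over $s$ shows that the first factor is the expectation of the left side of (4.1).

Flipping one sign changes at most two examples of $S^s$, so it changes each $a_i$ by at most $\gamma=4\lambda\epsilon=1/(2m)$. By Theorem 2, the first factor is at most $1/(1-e/4)<3.2$.

*The second factor.* By $\cosh y\le e^{y^2/2}$ and the inequality of arithmetic and geometric means,

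$$\prod_{i=1}^m\cosh Y_i\le\frac1m\sum_{i=1}^me^{mY_i^2/2}.\tag{B.2}$$

Fix $i$, and let $\mathbb E'$ denote expectation conditional on $(u_i,u_i')$. Replacing $u_i$ by a fresh pair inside $S$, while keeping both evaluation points, changes $Y_i$ by at most $4\lambda\epsilon$. It also makes the conditional mean zero, by the centering hypothesis. Hence $\mu=\mathbb E'Y_i$ satisfies $|\mu|\le1/(2m)$.

Each of the other $n-2\le2m$ examples changes $Y_i$ by at most $2\lambda\epsilon=1/(4m)$. Lemma B.2 therefore gives $\mathbb E'e^{tY_i}\le\exp(t\mu+t^2/(64m))$ for all real $t$. With an independent standard Gaussian variable $g$,

$$\mathbb E'e^{mY_i^2/2}=\mathbb E_g\mathbb E'e^{\sqrt m\,gY_i}\le\mathbb E_g\,e^{\sqrt m\,\mu g+g^2/64}=\sqrt{\tfrac{32}{31}}\;e^{16m\mu^2/31}\le\sqrt{\tfrac{32}{31}}\;e^{4/31}<1.2.\tag{B.3}$$

By (B.2), the second factor is at most $1.2$. The right side of (B.1) is thus at most $3.2\cdot1.2<4$. $\square$

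## C Proof of Theorem 1

It remains to handle one fixed function, for which we use Bernstein's usual calculation.

*Proof of Theorem 1.* We may assume $B<\infty$. Put $q(u)=\mathbb E_S[\ell_S(u)]$ and $r_S=\ell_S-q$. The quantity to be bounded is

$$(P-U_S)\ell_S=(P-U_S)r_S+(P-U_S)q.$$

The family $r_S$ is $\epsilon$-stable and centered. By Theorem 3 and Markov's inequality, with probability at least $1-\delta/2$,

$$(P-U_S)r_S\le16\epsilon\log(4/\delta).\tag{C.1}$$

This also holds for $\epsilon=0$, since then $r_S=0$.

Next, $|q|\le B$, and $P(q^2)\le\sigma_0^2$ by Jensen's inequality. Let $t>0$ with $tB<3$. Expanding the exponential and using $\log y\le y-1$ and $k!\ge2\cdot3^{k-2}$, we get

$$\log P\big(e^{t(Pq-q)}\big)\le P\big(e^{-tq}-1+tq\big)\le\sum_{k\ge2}\frac{t^kB^{k-2}\sigma_0^2}{k!}\le\frac{t^2\sigma_0^2}{2(1-tB/3)}.$$

Put $x=\log(2/\delta)$. Lemma B.1, the independence of the pairs $u_i^\pi$, and Markov's inequality show that, with probability at least $1-\delta/2$,

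$$(P-U_S)q\le\frac{\sigma_0^2}{2(1/t-B/3)}+\frac x{tm}.$$

If $\sigma_0>0$, choose $1/t=B/3+\sigma_0\sqrt{m/(2x)}$ to obtain

$$(P-U_S)q\le\frac{Bx}{3m}+\sqrt{\frac{2\sigma_0^2x}m}.\tag{C.2}$$

If $\sigma_0=0$, then $q=0$ almost everywhere and (C.2) holds almost surely. A union bound over (C.1) and (C.2) proves the theorem. $\square$

## D Proof of Corollary 4

This appendix is not used in the proof of Theorem 1.

*Proof of Corollary 4.* Let $(z_i')_i$ be an independent copy of $S=(z_i)_i$. Write $h_i(S;z)$ for $h_i$ evaluated at $S$ with its $i$-th entry set to $z$. Put

$$Y_i=\frac{h_i(S;z_i)-h_i(S;z_i')}{4n\beta},\qquad H=\frac1{8n\beta}\sum_{i=1}^nh_i(S)=\mathbb E\Big[\frac12\sum_{i=1}^nY_i\,\Big|\,S\Big].$$

We apply (B.1) with $n$ in place of $m$. Exchanging $z_i$ and $z_i'$ wherever $s_i=-1$ turns $S$ into a sample $S^s$ and $Y_i$ into $s_ia_i(s)$, where

$$a_i(s)=\frac{h_i(S^s;z_i)-h_i(S^s;z_i')}{4n\beta}.$$

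These coefficients satisfy Theorem 2 with $\gamma=1/(2n)$, so the first factor is below $3.2$.

Given $(z_i,z_i')$, the variable $Y_i$ has mean zero and changes by at most $1/(2n)$ with each of the other $n-1$ examples. The Gaussian calculation in (B.3) gives $\mathbb Ee^{nY_i^2/2}\le\mathbb E_ge^{g^2/32}=\sqrt{16/15}$. By (B.2), the second factor is below $1.2$.

Jensen's inequality now gives $\mathbb Ee^H\le2$. The same argument applies to the functions $-h_i$, so $\mathbb Ee^{|H|}\le4$. Finally, $|H|^p\le(p/e)^pe^{|H|}$, and hence for $p\ge2$,

$$\Big\|\sum_{i=1}^nh_i\Big\|_{L_p}\le8n\beta\cdot\frac pe\cdot4^{1/p}\le\frac{16}e\,pn\beta\le6pn\beta.\qquad\square$$
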